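\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}

\newcommand{\E}[2]{\mathbb{E}\left\{\left. #1 \,\right|\, \mathcal{I}_{#2}\right\}}
\DeclareMathOperator{\diag}{diag}

\title{\vspace{-1cm} A short derivation of the finite-horizon Linear Quadratic Controller for Networked Control Systems with non-distributed plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palmisano, Steinberger and Horn determined the finite-horizon linear quadratic controller for a noise-free discrete-time linear plant whose full state and inputs are transmitted via two unreliable networks. A simpler proof of their result is given in the same setting: the packet ages are bounded, independent Markov chains in which every admissible delay can occur, acknowledgments travel with the measurements, and the input weight is positive definite. The next cost-to-go is distributed over the time stamps which the next measurement can carry. One Lyapunov recursion then replaces the term-by-term evaluation of expected values and yields all gains offline.
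\end{abstract}

\section{Introduction}
In a networked control system, measurements and actuating variables travel in data packets which may arrive late or not at all, see \cite{Schenato2007}. If the acknowledgments are delayed as well, the controller knows neither the current state nor which of its recent outputs have been applied.

Such a loop is studied in \cite{PSH2020} for a linear time-invariant plant and bounded Markovian delays. The plant is non-distributed, meaning that the sensor can report which packet the actuator used one step earlier. The main result is that a quadratic cost is minimized by linear feedback of an extended state vector, with gains that depend on the time step and on two observed delays and can be calculated offline. Most of the proof is spent on conditional expected values. The plant equation is solved over the unobserved interval, the solution is inserted into two quadratic forms, and the nine resulting matrices are averaged separately. This leads to up to sixfold sums and to joint probabilities of up to three delays.

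The same result is obtained below from one observation. Once the current controller output is fixed, the sensor network has no further influence on the trajectory of the plant up to the next time step. It only decides which point of this trajectory is seen next. The next cost-to-go can therefore be replaced by a running cost along the trajectory without changing its expected value. This has three consequences:
\begin{itemize}
	\item The plant equation is used for one step at a time, so no powers of the system matrix and no sums of cross terms appear.
	\item One delay is averaged at a time, so no joint probabilities and no case distinctions on the order of time steps are needed.
	\item State cost, terminal cost and cost-to-go are all handled by the single recursion \eqref{eq:H}, which visibly preserves positive semi-definiteness.
\end{itemize}

The model, the comparison of the two cost functions, the iteration law, the extended state vector and the expected input cost follow \cite{PSH2020}. Everything needed about them is proved here. The two tools added to these are classical. Turning a cost paid at an independent random time into a running cost is familiar from decision processes with a random horizon \cite{Puterman1994}, and \eqref{eq:H} is a coupled Lyapunov recursion as used for Markov jump linear systems \cite{Costa2005}. The contribution is their use inside each step of the iteration law.

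Related control laws have been derived for other information patterns. In \cite{Fischer2012}, sequences of inputs are transmitted and dynamic programming is applied to an extended state, but acknowledgments are instantaneous. Jump linear systems whose mode is observed one step late or randomly late are treated in \cite{Matei2008} and \cite{Choukroun2005}, in both cases with the current state known. Extending the last observed state by the subsequent actions is standard for delayed decision processes \cite{Katsikopoulos2003}. For the predictive controller in \cite{PSH2023}, expected values are evaluated by summing over all possible delay sequences, which \eqref{eq:H} avoids. All comparisons of proofs refer to \cite{PSH2020}; the text of the related letter \cite{PSH2021} was not available for comparison.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}\label{sec:model}
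\subsection{Control loop}
The plant is
\begin{align}
x_{k+1} &= Ax_k + Bu_k, \qquad x_k\in\mathbb{R}^n,\quad u_k\in\mathbb{R}^m. \label{eq:plant}
\end{align}
At time step $k$, the newest packet held by the controller has the age $r_k\in\{\underline{r},...,\overline{r}\}\subset\mathbb{N}_0$, and the newest packet held by the actuator has the age $d_k\in\{\underline{d},...,\overline{d}\}\subset\mathbb{N}_0$.

The sensor transmits the pair $(x_k,d_{k-1})$. The controller transmits a column vector $\tilde{u}_k$ with the entries $\tilde{u}_k^{(\overline{d})},...,\tilde{u}_k^{(\underline{d})}\in\mathbb{R}^m$. The entry $\tilde{u}_k^{(p)}$ is said to be \emph{due} at time step $k+p$. The actuator applies the entry of its newest packet which is currently due, i.e.
\begin{align}
u_k &= \tilde{u}^{(d_k)}_{k-d_k}. \label{eq:act}
\end{align}

\subsection{Information set}
The newest packet at the controller contains $\tilde{x}_k = x_{k-r_k}$ and $\tilde{d}_k = d_{k-1-r_k}$. A control law specifies each output $\tilde{u}_k$ with $k\geq k_0$ as a function of
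\begin{align}
\mathcal{I}_k &= \big\{ (r_j,\tilde{x}_j,\tilde{d}_j)_{j\leq k},\ (\tilde{u}_j)_{j<k} \big\}.
\end{align}
The initial information $\mathcal{I}_{k_0}$ is arbitrary and fixed. In $\E{\cdot}{k}$, the earlier outputs have the values listed in $\mathcal{I}_k$ and $\tilde{u}_k$ is a parameter. Only the ages are random, so all expected values below are finite sums.

\subsection{Transition probabilities}
Given $\mathcal{I}_{k_0}$, the two sequences of ages continue from their last observed values $r_{k_0}$ and $\tilde{d}_{k_0}$ as independent time-homogeneous Markov chains with
\begin{align}
\Psi(a,i) &= \mathbb{P}(r_{k+1}=i \,|\, r_k=a), &
\Phi_{(q)}(b,c) &= \mathbb{P}(d_{k+q}=c \,|\, d_k=b),
\end{align}
and $\Phi=\Phi_{(1)}$. The independence is implicit in \cite{PSH2020}, where it is used in Section 3.2.4. Of the conditions (13) and (14) of \cite{PSH2020}, only
\begin{alignat}{2}
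\Psi(a,i) &= 0 \quad &&\text{for } i>a+1, \label{eq:psi}\\
\Phi_{(q)}(b,c) &> 0 \quad &&\text{for } q\geq 1 \text{ and } b,c\in\{\underline{d},...,\overline{d}\} \text{ with } c\leq b+q \label{eq:phi}
\end{alignat}
are required. For every control law and every $k\geq k_0$, the following holds:
\begin{itemize}
	\item[(M)] Given $\mathcal{I}_k$, the sequence $(d_t)_{t\geq k-1-r_k}$ is a Markov chain with transition matrix $\Phi$ which starts at $\tilde{d}_k$. The age $r_{k+1}$ is independent of this sequence and has the distribution $\Psi(r_k,\cdot)$.
\end{itemize}
To see this, prescribe $r_{k_0},...,r_k$ and the values of the second chain up to time step $k-1-r_k$. This event fixes an initial piece of each of two independent Markov chains, so the assertion holds conditionally on it. By \eqref{eq:psi}, all measurements received so far have time stamps $t\leq k-r_k$, and $x_t$ is not affected by $d_t,d_{t+1},...$\,. Hence the prescribed values determine $\tilde{u}_{k_0},\mathcal{I}_{k_0+1},\tilde{u}_{k_0+1},...,\mathcal{I}_k$ in turn. Each value of $\mathcal{I}_k$ thus corresponds to a disjoint union of such events with the same $r_k$ and $\tilde{d}_k$, which gives (M).

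\section{Controller design}
\subsection{Optimization problem}\label{sec:problem}
Let $Q\succeq0$, $\bar{Q}\succeq0$ and $R\succ0$ be symmetric, and let $[\,\cdot\,]$ be $1$ for a true statement and $0$ for a false one. The cost is
\begin{align}
J &= x_{N+1}^T\bar{Q}x_{N+1} + \sum_{k=k_0}^{N} f_k, \qquad
f_k = x_k^TQ_kx_k + \sum_{p=\underline{d}}^{\overline{d}} [d_{k+p}=p]\, \tilde{u}_k^{(p)T}R\,\tilde{u}_k^{(p)} \label{eq:J}
\end{align}
with $Q_k=Q$ for $k\leq N$. The task is to find $\mu_{k_0}(J)$ and the minimizing outputs in
\begin{align}
\mu_{N+1}(J) &= J, \qquad \mu_k(J) = \min_{\tilde{u}_k}\, \E{\mu_{k+1}(J)}{k}, \qquad k=N,...,k_0. \label{eq:mu}
\end{align}
The existence of these minima follows from Sections~\ref{sec:iter} and \ref{sec:solve}, which do not use Section~\ref{sec:prop}.

\subsubsection{Properties of the optimization problem}\label{sec:prop}
The choice of \eqref{eq:mu} is justified by two facts:
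\begin{itemize}
	\item $\mu_{k_0}(J)$ is the minimum of $\E{J}{k_0}$ over all control laws. In particular, no sequence of outputs fixed in advance has a smaller expected cost.
	\item The optimal actuating variables $u_{k_0},...,u_N$ are unchanged if $J$ in \eqref{eq:mu} is replaced by
	\begin{align}
	\tilde{J} &= x_{N+1}^T\bar{Q}x_{N+1} + \sum_{k=k_0}^{N}\left(x_k^TQx_k + u_k^TRu_k\right).
	\end{align}
\end{itemize}
Every control law satisfies $\mu_k(J)\leq\E{\mu_{k+1}(J)}{k}$, with equality for the minimizing outputs. Chaining these inequalities by the tower property proves the first fact.

For the second one, an entry of $\tilde{u}_{k_0},...,\tilde{u}_N$ is called \emph{late} if it is due after time step $N$. Let $e_k$ be the part of the sum in $f_k$ which belongs to late entries, and let $U=\sum_{t=k_0}^{N}[t-d_t<k_0]\,u_t^TRu_t$ be the cost of entries sent before $k_0$. Then $J=\tilde{J}+\sum_{k=k_0}^Ne_k-U$ by \eqref{eq:act}, so
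\begin{align}
\E{\mu_{k+1}(J)}{k} &= \E{\mu_{k+1}(\tilde{J})}{k} + \E{e_k}{k} + \E{\sum_{j=k_0}^{k-1}e_j-U}{k} \label{eq:late}
\end{align}
holds for $k=N$. The first term on the right depends on no late entry, since late entries affect neither $\tilde{J}$ nor the measurements up to time step $N$. The second term is non-negative, involves only the late entries of $\tilde{u}_k$ and vanishes if they are zero. The third term does not involve $\tilde{u}_k$. Hence the first term attains its minimum whenever the left-hand side does, with the same optimal values of the entries which are not late. Minimizing removes the second term, and taking the expected value given $\mathcal{I}_{k-1}$ then yields \eqref{eq:late} for $k-1$. By induction, both problems prescribe the same entries due up to time step $N$, and thus the same $u_{k_0},...,u_N$.

\subsubsection{Iteration law}\label{sec:iter}
The cost-to-go is defined by $v_{N+1}=\E{x_{N+1}^T\bar{Q}x_{N+1}}{N+1}$ and
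\begin{align}
v_k &= \min_{\tilde{u}_k}\, \E{f_k+v_{k+1}}{k}. \label{eq:v}
\end{align}
Since $f_{k_0},...,f_{k-1}$ do not involve $\tilde{u}_k$, backward induction with the tower property gives
\begin{align}
\E{\mu_{k+1}(J)}{k} &= \E{\sum_{j=k_0}^{k-1}f_j}{k} + \E{f_k+v_{k+1}}{k}, \qquad k=N,...,k_0.
\end{align}
Therefore \eqref{eq:mu} and \eqref{eq:v} have the same minimizers, and $\mu_{k_0}(J)=v_{k_0}$.

The terminal cost needs no separate treatment. With $Q_{N+1}=\bar{Q}$ and $v_{N+2}=0$, equation \eqref{eq:v} also holds for $k=N+1$, because $\tilde{u}_{N+1}$ does not affect $x_{N+1}$ and the minimum is attained at $\tilde{u}_{N+1}=0$.

\subsection{Solving the optimization problem}\label{sec:solve}
Let $\hat{x}_k$ be the extended state vector \eqref{eq:xhat} below. Under the assumptions of Sections~\ref{sec:model} and \ref{sec:problem}, the main result of \cite{PSH2020} states that there are matrices $K_k(a,b)$ and $L_k(a,b)$, indexed by $a\in\{\underline{r},...,\overline{r}\}$ and $b\in\{\underline{d},...,\overline{d}\}$, with the following properties:
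\begin{itemize}
	\item For $k_0\leq k\leq N+1$, all $K_k(a,b)$ are symmetric and positive semi-definite, and
	\begin{align}
	v_k &= \hat{x}_k^TK_k(r_k,\tilde{d}_k)\,\hat{x}_k. \label{eq:value}
	\end{align}
	\item For $k_0\leq k\leq N$, the unique optimal controller output is
	\begin{align}
	\tilde{u}_k &= -L_k(r_k,\tilde{d}_k)\,\hat{x}_k. \label{eq:law}
	\end{align}
	\item All of these matrices can be calculated offline from $A$, $B$, $Q$, $\bar{Q}$, $R$, $\Phi$ and $\Psi$.
\end{itemize}
The proof is a backward induction starting from $K_{N+2}=0$. Let $k_0\leq k\leq N+1$ and let the first property hold for $k+1$. From here on, $\mathcal{I}_k$ and $\tilde{u}_k$ are fixed and $a=r_k$.

\subsubsection{Extended state vector}
The vector $\hat{u}_k$ collects the entries $\tilde{u}_j^{(p)}$ which were sent at a time step $j<k$ and are due at a time step $j+p\geq k-\overline{r}$, ordered by decreasing $j$ and then by decreasing $p$. Then
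\begin{align}
\hat{x}_k &= \begin{bmatrix}\tilde{x}_k\\ \hat{u}_k\end{bmatrix} \label{eq:xhat}
\end{align}
is known to the controller and equals the extended state vector of \cite{PSH2020}.

Together, $\hat{u}_k$ and $\tilde{u}_k$ contain every entry sent up to time step $k$ and due at $k-\overline{r}$ or later. This includes all of $\hat{u}_{k+1}$, as well as $\tilde{u}^{(c)}_{k-i-c}$ for $0\leq i\leq\overline{r}$ and $\underline{d}\leq c\leq\overline{d}$. Constant matrices $S$ and $F_i(c)$ are therefore defined by
\begin{align}
S\begin{bmatrix}x\\ \hat{u}_k\\ \tilde{u}_k\end{bmatrix} &= \begin{bmatrix}x\\ \hat{u}_{k+1}\end{bmatrix}, \qquad
F_i(c)\begin{bmatrix}x\\ \hat{u}_k\\ \tilde{u}_k\end{bmatrix} = \begin{bmatrix}Ax+B\tilde{u}^{(c)}_{k-i-c}\\ \hat{u}_k\\ \tilde{u}_k\end{bmatrix}.
\end{align}
The trajectory between the last measurement and time step $k+1$ is indexed by the age $i=0,...,a+1$ which its points have at time step $k+1$. By \eqref{eq:plant} and \eqref{eq:act}, the vectors
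\begin{align}
z_i &= \begin{bmatrix}x_{k+1-i}\\ \hat{u}_k\\ \tilde{u}_k\end{bmatrix}
\quad\text{satisfy}\quad
z_{a+1} = \begin{bmatrix}\hat{x}_k\\ \tilde{u}_k\end{bmatrix}, \qquad
z_i = F_i(d_{k-i})\,z_{i+1} \quad (0\leq i\leq a). \label{eq:z}
\end{align}

\subsubsection{Expected value of state cost and cost-to-go}
If $r_{k+1}=i$, then $\hat{x}_{k+1}=Sz_i$ and $\tilde{d}_{k+1}=d_{k-i}$. Since $r_{k+1}\leq a+1$, the induction hypothesis reads
\begin{align}
v_{k+1} &= \sum_{i=0}^{a+1}\,[r_{k+1}=i]\; z_i^TS^TK_{k+1}(i,d_{k-i})\,Sz_i,
\end{align}
where $K_{k+1}(i,\cdot)$ and $\Psi(a,i)$ are taken to be zero for $i\notin\{\underline{r},...,\overline{r}\}$. The only random quantities in \eqref{eq:z} are $d_{k-a},...,d_k$, and these are independent of $r_{k+1}$ by (M). Inside the expected value, $[r_{k+1}=i]$ can thus be replaced by $\Psi(a,i)$. As $x_k$ is the first block of $z_1$, this yields the running cost
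\begin{align}
\E{x_k^TQ_kx_k+v_{k+1}}{k} &= \sum_{i=0}^{a+1}w_i, \qquad w_i=\E{z_i^TW_i(d_{k-i})\,z_i}{k} \label{eq:running}
\end{align}
with the weights
\begin{align}
W_i(b) &= [i=1]\diag(Q_k,0) + \Psi(a,i)\,S^TK_{k+1}(i,b)\,S \succeq 0. \label{eq:W}
\end{align}
It is accumulated by $H_0(b)=W_0(b)$ and
\begin{align}
H_{i+1}(b) &= W_{i+1}(b) + \sum_{c=\underline{d}}^{\overline{d}}\Phi(b,c)\,F_i(c)^TH_i(c)\,F_i(c), \qquad i=0,...,a, \label{eq:H}
\end{align}
where the dependence of $W_i$ and $H_i$ on $k$ and $a$ is not displayed. All $H_i(b)$ are symmetric and positive semi-definite, being sums of such matrices.

Let $h_i=\E{z_i^TH_i(d_{k-i})\,z_i}{k}$. For $0\leq i\leq a$, the ages $d_t$ with $t<k-i$ determine $z_{i+1}$. Given these ages, $d_{k-i}=c$ has the probability $\Phi(d_{k-i-1},c)$ by (M). Inserting \eqref{eq:z} and averaging over $d_{k-i}$ alone gives
\begin{align}
h_i &= \E{\sum_{c=\underline{d}}^{\overline{d}}\Phi(d_{k-i-1},c)\,z_{i+1}^TF_i(c)^TH_i(c)\,F_i(c)\,z_{i+1}}{k} = h_{i+1}-w_{i+1}.
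\end{align}
Since $h_0=w_0$, the sum in \eqref{eq:running} equals $h_{a+1}$. Both $z_{a+1}$ and $d_{k-a-1}=\tilde{d}_k$ are known, so
\begin{align}
\E{x_k^TQ_kx_k+v_{k+1}}{k} &= z_{a+1}^TH_{a+1}(\tilde{d}_k)\,z_{a+1}. \label{eq:EH}
\end{align}

\subsubsection{Expected input cost and minimization}
By (M), the event $d_{k+p}=p$ has the conditional probability $\Phi_{(a+1+p)}(\tilde{d}_k,p)$. The remaining part of $f_k$ therefore has the expected value $\tilde{u}_k^T\hat{R}(a,\tilde{d}_k)\,\tilde{u}_k$, where
\begin{align}
\hat{R}(a,b) &= \diag\left(\Phi_{(a+1+p)}(b,p)\,R\right)_{p=\overline{d},...,\underline{d}}
\end{align}
is positive definite due to \eqref{eq:phi}. For every pair $(a,b)$, the symmetric matrix
\begin{align}
G &= \begin{bmatrix}G_{11}& G_{21}^T\\ G_{21}& G_{22}\end{bmatrix} = H_{a+1}(b) + \begin{bmatrix}0&0\\ 0&\hat{R}(a,b)\end{bmatrix}, \label{eq:G}
\end{align}
partitioned according to $\hat{x}_k$ and $\tilde{u}_k$, thus satisfies $G\succeq0$ and $G_{22}\succ0$. This allows the definition of
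\begin{align}
L_k(a,b) &= G_{22}^{-1}G_{21}, \qquad
K_k(a,b) = \begin{bmatrix}I\\ -L_k(a,b)\end{bmatrix}^T G \begin{bmatrix}I\\ -L_k(a,b)\end{bmatrix} \succeq 0. \label{eq:KL}
\end{align}
With all matrices evaluated at $(a,b)=(r_k,\tilde{d}_k)$, adding the expected input cost to \eqref{eq:EH} and completing the square results in
\begin{align}
\E{f_k+v_{k+1}}{k} &= \begin{bmatrix}\hat{x}_k\\ \tilde{u}_k\end{bmatrix}^T G \begin{bmatrix}\hat{x}_k\\ \tilde{u}_k\end{bmatrix}
= \hat{x}_k^TK_k\hat{x}_k + (\tilde{u}_k+L_k\hat{x}_k)^TG_{22}\,(\tilde{u}_k+L_k\hat{x}_k).
\end{align}
The unique minimizer is \eqref{eq:law} and the minimum is \eqref{eq:value}, which completes the induction.

In summary, the controller is obtained by evaluating \eqref{eq:W}, \eqref{eq:H}, \eqref{eq:G} and \eqref{eq:KL} for $k=N+1,...,k_0$ and all $a$ and $b$. These equations contain only model data, so the third property holds as well and the proof is complete.\footnote{In the notation of \cite{PSH2020}, the blocks $G_{11}$, $G_{21}$ and $G_{22}$ are $\hat{H}_k+\hat{Q}$, $\hat{M}_k$ and $\hat{O}_k+\hat{R}$. When comparing with the expanded sums given there, the step count $1+i+r_k$ in equation (139) and in the later formulas of the same type should be read as $1-i+r_k$ (likewise for $j$), which is the distance from $k-1-r_k$ to $k-i$. The statement of the result is not affected.}

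%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
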